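# The limits of factored weights for value determination in structured MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored value determination alternates dynamic programming with a weighted projection onto additive functions. For efficiency, the weights form a product distribution over clusters of state variables. We show that a process can defeat all such weights at once. For $n$ binary variables, clusters of size at most $s$, and value functions additive over those clusters, the critical discount factor for the existence of convergent weights is $\Theta(\sqrt{s/n})$ in the worst case. The example is densely connected. If variables may have larger bounded domains, then at any fixed discount a network of bounded degree already forces clusters of size $\Omega(n)$. Solving directly for the fixed point does not remove the difficulty. We give a dense acyclic process in which, for any product weights over clusters of size $n^{1-\delta}$, some single-variable reward has fixed-point error $\exp(n^{\Omega(\delta)})$. For the single-variable basis, the failure extends to mixtures of $n^{\Omega(\delta)}$ fully factored distributions.

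## 1 Introduction

A dynamic Bayesian network can describe a Markov process with exponentially many states, but the value function of that process rarely has an equally short description. Koller and Parr [1999] (KP from here on) proposed approximating it by a sum of local functions. Their algorithm follows each dynamic programming step with a weighted least-squares projection.

The difficult choice is that of the weights. The stationary distribution guarantees convergence, but is usually too complex to represent. KP replace it with a product of cluster marginals, computed by the method of Boyen and Koller [1998] (BK). They obtain convergence when this product is close enough to the stationary distribution, in relative error, at every state. Later, Koller and Parr [2000] solved the fixed-point equation directly, which leaves the user free to choose the weights.

Closeness to the stationary distribution is only a sufficient condition. The familiar counterexamples [Baird, 1995; Tsitsiklis and Van Roy, 1997; Kolter, 2011] show that *particular* weights can fail, and other weights repair them. One might therefore hope that every factored process has *some* good factored weights, and that it remains only to find them.

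We show that this is false. In our examples the process is fixed first. The clusters and weights may then be chosen with full knowledge of the dynamics and unlimited computation. They must serve for every reward, as in KP, where they are computed from the dynamics alone.

Our first result determines the safe range of discount factors up to a constant. If weights and value functions use the same $q$ clusters, every fixed point of the BK update gives convergence for $\gamma<1/\sqrt q$, however poorly it approximates the stationary distribution. Conversely, one densely connected binary process defeats all product weights over clusters of size at most $s$ once $\gamma>C\sqrt{s/n}$. Damping the iteration does not help.

We then turn to sparse networks. For binary variables with at most $d$ parents, fully factored weights, and the basis of all functions of $k\le n/d$ variables, the threshold is $(\Theta(d))^{-k/2}$. With larger bounded domains, we also defeat clusters of linear size. Finally, for a dense acyclic process, we show that the fixed point itself can be wrong by a stretched-exponential amount.

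## 2 Preliminaries

A *factored Markov process* has state variables $X_1,\dots,X_n$ with finite domains. Their next values are independent given the current state, and each is drawn from a conditional probability table (CPT) indexed by its parents. We assume throughout that CPT entries are positive, and write $\rho^*$ for the stationary distribution. Binary variables take the values $\pm1$. Let $(P\phi)(x)=\mathbb E[\phi(X')\mid x]$. A reward $R$ and a discount $\gamma\in(0,1)$ define the value function $V^*=(I-\gamma P)^{-1}R$.

A *clustering* $\mathcal Q$ is a partition of the variables, and its *width* is the size of its largest cluster. *Weights* are a distribution $\rho$ of full support. They are *factored over* $\mathcal Q$ if the clusters are independent under $\rho$, and *fully factored* if all variables are independent. Let $\mathcal V_k(\mathcal Q)$ be the span of the functions that depend on at most $k$ clusters. We write $\mathcal V_k$ when the clusters are single variables.

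Given a space $\mathcal V$ containing the constants, let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $L^2(\rho)$, and let $M=\Pi P$, acting on $\mathcal V$. We study the iteration

$$V^{(0)}=0,\qquad V^{(t+1)}=(1-\alpha)V^{(t)}+\alpha\,\Pi(R+\gamma PV^{(t)}),\tag{1}$$

where $0<\alpha\le1$. The algorithm of KP has $\alpha=1$. The iteration converges for all rewards if the spectral radius of $M$ is below $1/\gamma$.

For lower bounds, we say that $R\in\mathcal V$ *excites* $\mu$ if $\mu$ is an eigenvalue of $M$ on the complex span of $R,MR,M^2R,\dots$, taken modulo constants. Every eigenvalue of $M$ on an invariant subspace, modulo constants, is excited by some member of any spanning set.

**Lemma 2.1:** *If $R$ excites $\mu$ and $\operatorname{Re}\mu>1/\gamma$, then (1) is unbounded for every $\alpha$.*

**Proof:** Put $N=(1-\alpha)I+\alpha\gamma M$, so that $V^{(t+1)}-V^{(t)}=\alpha N^tR$. Modulo constants, some polynomial in $M$ maps $R$ to an eigenvector $h$ for $\mu$. The same polynomial maps $N^tR$ to $(1-\alpha+\alpha\gamma\mu)^th$, which grows exponentially. ∎

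We also need the standard orthogonal decomposition on a product space [O'Donnell, 2014, Chapter 8]. If $\rho$ is factored over $\mathcal Q$, every function is uniquely a sum $\phi=\sum_{J\subseteq\mathcal Q}\phi_J$, where $\phi_J$ depends only on the clusters in $J$ and averages to zero over each of them. Projection onto $\mathcal V_k(\mathcal Q)$ keeps the terms with $|J|\le k$. It never introduces a variable on which $\phi$ does not depend. For $k=1$,

$$(\Pi\phi)(x)=\sum_{Q\in\mathcal Q}\mathbb E_{X\sim\rho}\,\phi(x_Q,X_{-Q})+\text{const}.\tag{2}$$

## 3 Safe discount factors

We begin with the guarantees that our examples will match. The *BK map* sends a factored distribution $\rho$ to the product of the cluster marginals of $\rho P$. It has a fixed point by Brouwer's theorem. Every fixed point has full support, because the CPTs are positive.

**Theorem 3.1:** *(a) Suppose the parents of each cluster lie in at most $D$ clusters, where $D\ge1$. If $\rho$ is a fixed point of the BK map and $\mathcal V=\mathcal V_1(\mathcal Q)$, then $M$ has spectral radius at most $\sqrt D$. One can always take $D=|\mathcal Q|$.*

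*(b) For binary variables with at most $d\ge1$ parents, uniform weights, and $\mathcal V=\mathcal V_k$, the spectral radius is at most $(ed)^{k/2}$.*

**Proof:** (a) Let $h$ be a mean-zero function of one cluster. Since $\rho P$ and $\rho$ agree on that cluster, $\mathbb E_\rho Ph=0$ and
$$\|Ph\|_\rho^2\le\mathbb E_\rho P(h^2)=\|h\|_\rho^2.$$
Thus $Mh$ has at most $D$ orthogonal components, whose norms sum to at most $\sqrt D\|h\|_\rho$. As $M$ fixes constants, it expands the norm $\sum_J\|\phi_J\|_\rho$ by at most $\sqrt D$.

(b) If $h$ is a monomial of degree at most $k$, then $|Ph|\le1$ and $Ph$ depends on at most $kd$ variables. So $Mh$ has at most $\sum_{j\le k}\binom{kd}{j}\le(ed)^k$ coefficients, and their squares sum to at most 1. By Cauchy–Schwarz, $M$ expands the $\ell_1$ norm of the coefficients by at most $(ed)^{k/2}$. ∎

There is a closer connection between the two algorithms. For additive $h$, the mean of $h$ after a BK step from $\rho$ is $\mathbb E_\rho Ph$. Differentiating in one cluster marginal and using (2) shows that $M$, modulo constants, is the adjoint of the derivative of the BK map at $\rho$. To defeat all factored weights, we therefore need a BK map that is linearly unstable at every point, even though it maps a compact convex set into itself.

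## 4 Block processes

We now show how to embed a smooth map in a factored process so that every additive projection sees approximately its derivative.

Take $m$ blocks $B_1,\dots,B_m$ of $b$ binary variables each, with block sums $S_a$. Given $s\le mb$ and an accuracy parameter $\eta>0$, set

$$\theta=\frac{\eta}{3m\sqrt{sb}},\qquad \omega=b\theta=\frac{\eta}{3m}\sqrt{\frac bs},\qquad u(x)=\theta\,(S_1,\dots,S_m).\tag{3}$$

Under factored weights of width $s$, the vector $u$ fluctuates by at most $O(\eta)$. Shifting the mean of a whole block, however, moves it by order $\omega$. Our examples exploit the gap between these two scales.

For a function $h$ of the variables and $p\in[-1,1]^m$, let $\langle h\rangle(p)$ be the mean of $h$ when the variables are independent and those in $B_a$ have mean $p_a$. Let $\Delta_ih$ be half the difference between the values of $h$ at $x_i=1$ and $x_i=-1$. Then
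$$\partial_a\langle h\rangle=\sum_{i\in B_a}\langle\Delta_ih\rangle.$$

For a complex-valued $C^2$ function on $\mathbb R^m$ or on the cube, put
$$\|g\|_*=\sup\max\{|\nabla g|,\ \|\nabla^2g\|_{\rm op}\},$$
where $|\cdot|$ is the Euclidean norm. Call a smooth map $f:\mathbb R^m\to[-\frac12,\frac12]^m$ *tame* if $\|v\cdot f\|_*\le|v|/2$ for all $v\in\mathbb C^m$. For tame $f$, the chain rule gives

$$\|H\circ f\|_*\le\|H\|_*.\tag{4}$$

**Lemma 4.1:** *Let $\rho$ be factored over any clustering $\mathcal Q$ of width at most $s$, and let $\mathcal V=\mathcal V_1(\mathcal Q)$. Put $\bar u=\mathbb E_\rho u$ and $h=\Pi(g\circ u)$. Then, at every state and for every $i\in B_a$,*

$$|\Delta_ih-\theta\,\partial_ag(\bar u)|\le\theta\eta\|g\|_*/\sqrt m.\tag{5}$$

*Moreover, as functions of $p$,*

$$\|\langle h\rangle-\omega\nabla g(\bar u)\cdot p\|_*\le\omega\eta\|g\|_*.\tag{6}$$

**Proof:** Independence of the clusters gives $\operatorname{Var}_\rho S_a\le\sum_Q|Q\cap B_a|^2\le sb$. Hence $\mathbb E_\rho|u-\bar u|\le\theta\sqrt{smb}$.

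Let $Q$ be the cluster containing $i$. By (2), $\Delta_ih(x)$ is $\theta$ times an average of $\partial_ag(u(Z))$, where $Z$ lies in the solid cube and agrees with $X\sim\rho$ outside $Q$. Therefore
$$\mathbb E|u(Z)-\bar u|\le2\theta s+\theta\sqrt{smb}\le3\theta\sqrt{smb}=\eta/\sqrt m.$$
This proves (5). Summing over each block proves the gradient part of (6).

By (2), $\Delta_i\Delta_jh$ vanishes unless $i$ and $j$ share a cluster, and it is always bounded by $\theta^2\|g\|_*$. The absolute row and column sums of $\nabla^2\langle h\rangle$ are thus at most $bs\theta^2\|g\|_*\le\omega\eta\|g\|_*$. This bounds its operator norm. ∎

## 5 Divergence for all factored weights

A bounded function of one variable cannot have derivative everywhere above a positive constant. In two dimensions the corresponding obstruction disappears.

**Lemma 5.1:** *There are a tame map $f$ on $\mathbb R^2$ and a constant $c_0>0$ such that, at every point, the Jacobian of $f$ has an eigenvalue with real part at least $c_0$.*

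**Proof:** Choose a smooth $2\pi$-periodic function $\beta$ with $|\beta'|\le1/8$ and with $\beta'>0$ outside $(\pi/6,\pi/3)+2\pi\mathbb Z$. Define
$$\Phi(y,z)=\big((2-\cos y)\sin z+\beta(y),\ \ \sin y\cos z\big).$$
Its Jacobian has trace $\beta'(y)$ and determinant
$$-\sin^2y\,\sin^2z-(2-\cos y)\cos y\,\cos^2z-\beta'(y)\sin y\sin z.$$
For $y\in[\pi/6,\pi/3]$ modulo $2\pi$, the determinant is at most $-\frac14+\frac18<0$. For all other $y$, the trace is positive. In either case some eigenvalue has positive real part. Continuity and periodicity make the bound uniform. Take $f$ to be a small positive multiple of $\Phi$. ∎

Our process has two blocks of size $b=n/2$, with $X_1\in B_1$ and $X_n\in B_2$. Its dynamics are

$$\Pr(X_i'=1\mid x)=\tfrac12\big(1+f_a(u(x))\big)\qquad(i\in B_a).\tag{7}$$

Each CPT depends on just two counts, and its entries lie in $[\frac14,\frac34]$.

**Theorem 5.2:** *There are absolute constants $\eta,c\in(0,1)$ such that the following holds for every even $n$ and $1\le s\le n$. In the process (7), take any clustering $\mathcal Q$ of width at most $s$, any weights factored over $\mathcal Q$, and $\mathcal V=\mathcal V_1(\mathcal Q)$. Then one of the two rewards $x_1,x_n$ excites an eigenvalue $\mu$ with*
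$$\operatorname{Re}\mu\ge c\sqrt{n/s}\qquad\text{and}\qquad\operatorname{Re}\mu\ge c|\mu|.$$
*For this reward, (1) diverges for every $\alpha$ whenever $\gamma>c^{-1}\sqrt{s/n}$.*

**Proof:** We work in the Banach space of $C^2$ functions on $\mathbb R^2$ with finite $\|\cdot\|_*$, modulo constants. Define
$$Tg=\Pi(g\circ u),\qquad Kg=\langle Tg\rangle\circ f.$$
The operator $K$ has finite rank. By (7), $(Kg)\circ u=PTg$, and so $TK=MT$.

We first compare $K$ with an operator of rank at most two. Let $\Lambda v=v\cdot f$ and $\Gamma g=\nabla g(\bar u)$. Both maps have norm at most 1. By (4) and (6),
$$\|K/\omega-\Lambda\Gamma\|\le\eta.$$
The matrix $J=\Gamma\Lambda$ is the transposed Jacobian of $f$ at $\bar u$. It has norm at most $\frac12$ and an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge c_0$. If $v$ is a corresponding eigenvector, then $g_0=\Lambda v$ is nonzero and $\Lambda\Gamma g_0=\lambda g_0$.

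Choose a circle $\mathcal C$ about $\lambda$, of radius $c_0/4$ or $c_0/2$, whose distance from the other eigenvalue of $J$ is at least $c_0/8$. For $\zeta\in\mathcal C$ we have $\operatorname{Re}\zeta\ge c_0/2$, $|\zeta|\le1$, and $|\det(\zeta-J)|\ge c_0^2/32$. Hence
$$(\zeta-\Lambda\Gamma)^{-1}=\zeta^{-1}\big(I+\Lambda(\zeta-J)^{-1}\Gamma\big)$$
has norm at most an absolute constant $C_0\ge1$. Set $\eta=1/(4C_0^2)$. By the Neumann series, $(\zeta-K/\omega)^{-1}$ exists on $\mathcal C$ and differs from this resolvent by at most $2\eta C_0^2=\frac12$. The operator
$$E=\frac1{2\pi i}\oint_{\mathcal C}(\zeta-K/\omega)^{-1}\,d\zeta$$
therefore satisfies $\|Eg_0-g_0\|_*\le\frac12\|g_0\|_*$. In particular $Eg_0\ne0$, so $Ef_a\ne0$ for some $a\in\{1,2\}$.

The span of $f_a,Kf_a,K^2f_a,\dots$ is finite-dimensional and invariant under $K$. Since $Ef_a\ne0$, it contains an eigenvector $g$ whose eigenvalue $\mu$ has $\mu/\omega$ inside $\mathcal C$. Thus $\operatorname{Re}\mu\ge c_0\omega/2$ and $|\mu|\le\omega$. By (3), these give the stated bounds.

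Finally, $Tg$ is not constant, since otherwise $Kg$ would be constant. Also $Tf_a=Mx_i$ for every $i\in B_a$. The identity $TK=MT$ now shows that $x_i$ excites $\mu$, and Lemma 2.1 applies. ∎

Let $\gamma^*(n,s)$ be the supremum of the discounts at which every process on $n$ binary variables has a clustering of width at most $s$, and weights factored over it, that make (1) converge in $\mathcal V_1(\mathcal Q)$ for all rewards. For even $n$, Theorems 3.1 and 5.2 give
$$\lceil n/s\rceil^{-1/2}\ \le\ \gamma^*(n,s)\ \le\ c^{-1}\sqrt{s/n}.$$
At a fixed discount, a general guarantee therefore needs a cluster containing a constant fraction of all the variables. The table for such a cluster has exponential size.

The divergence persists when the basis represents the true value function exactly. If $R$ is the reward in the theorem, the reward $(I-\gamma P)R$ has $V^*=R\in\mathcal V$. Its iterates satisfy $V^{(t)}-V^*=-N^tR$, which is unbounded.

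## 6 Sparse networks and richer bases

The process (7) is dense, and so far our basis functions have not crossed clusters. We now address both restrictions. Fix an even $d$, and call the process (7) with $n=d$ and $s=1$ a *gadget*.

**Lemma 6.1:** *Consider $k$ independent gadgets, any fully factored weights, and $\mathcal V=\mathcal V_k$. Some monomial of degree at most $k$ excites an eigenvalue with real part at least $(c^2\sqrt d)^k$.*

**Proof:** Let $M_j$ be the operator of gadget $j$ on its affine functions, modulo constants. Let $\mathcal W\subset\mathcal V_k$ be spanned by the monomials that omit at least one gadget. It is invariant under $M$, since neither $P$ nor $\Pi$ introduces an omitted gadget.

The quotient $\mathcal V_k/\mathcal W$ has as a basis the products $x_{i_1}\cdots x_{i_k}$ with one variable from each gadget. The operator $P$ maps such a product to $\prod_jPx_{i_j}$. Expand each factor in the centered variables $x_i-\mathbb E_\rho x_i$. Projection keeps the terms of total degree at most $k$. Among these, a term that involves every gadget has degree one in each. Hence $M$ acts on the quotient as $M_1\otimes\cdots\otimes M_k$.

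By Theorem 5.2, each $M_j$ has an eigenvalue of modulus at least $c\sqrt d$ and argument in $[-\arccos c,\arccos c]$. Its conjugate is also an eigenvalue. Choose between the two successively, so that each new argument opposes the sign of the sum so far. The sum stays in the same interval, so the product has real part at least $c(c\sqrt d)^k\ge(c^2\sqrt d)^k$. Since the monomials span $\mathcal V_k$, one of them excites it. ∎

Clusters of size $d$ could repair this example by enclosing each gadget. To prevent this, we let each state variable carry bits from several gadgets, arranged along an expander.

**Theorem 6.2:** *Let $d$ be even.*

*(a) For every $n\ge d$ there is a process on $n$ binary variables, each with at most $d$ parents, with the following property. For every $1\le k\le n/d$, all fully factored weights, and $\mathcal V=\mathcal V_k$, some reward depending on at most $k$ variables excites an eigenvalue with real part at least $(c^2\sqrt d)^k$.*

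*(b) For all sufficiently large $n$ there is a process on $n$ variables, with domain sizes, in-degrees and out-degrees bounded in terms of $d$, for which the same conclusion holds whenever the weights are factored over a clustering $\mathcal Q$ of width at most $s$,*
$$ks\le\frac{n}{2d^2},\qquad\text{and}\qquad\mathcal V_k\subseteq\mathcal V\subseteq\mathcal V_k(\mathcal Q).$$

**Proof:** (a) Use $\lfloor n/d\rfloor$ independent gadgets, and let the remaining variables be fair coins. The polynomials of degree at most $k$ in any $k$ gadgets form an invariant subspace, to which Lemma 6.1 applies.

(b) For all large $n$ there is a regular graph on $n$ vertices, of degree depending only on $d$, whose random walk has all nontrivial eigenvalues at most $d^{-2}$ in absolute value [Friedman, 2008]. For every simple path on $d$ vertices, create an independent gadget and place one of its bits at each vertex of the path. The state variable at a vertex is the tuple of bits placed there. Domain sizes and degrees are bounded in terms of $d$.

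Fix $\mathcal Q$. We claim that there are $k$ paths whose $kd$ vertices lie in distinct clusters. Suppose fewer than $k$ have been chosen, and take a random walk on $d$ vertices from a uniform start. By the eigenvalue bound, two given positions of the walk share a cluster with probability at most
$$\sum_Q\left(\frac{|Q|^2}{n^2}+\frac{|Q|}{d^2n}\right)\le\frac sn+\frac1{d^2}.$$
Each position falls in a previously used cluster with probability at most $(k-1)ds/n$. The total failure probability is at most
$$\binom d2\left(\frac sn+\frac1{d^2}\right)+\frac{(k-1)d^2s}{n}<\frac12+\frac{kd^2s}{n}\le1.$$
So another path can be chosen, which proves the claim.

The $kd$ bits of these gadgets are independent under $\rho$. For a function of these bits, the decomposition over clusters is therefore its decomposition over bits. Its projection onto $\mathcal V_k(\mathcal Q)$ is a polynomial of degree at most $k$ in the same bits. This polynomial belongs to $\mathcal V_k$, so it is also the projection onto $\mathcal V$. Thus $M$ has an invariant subspace on which it is exactly the operator of Lemma 6.1. ∎

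Part (a) matches Theorem 3.1(b) up to a factor $C^k$. For large $d$, enriching the basis thus makes the worst-case safe discount exponentially smaller. In part (b), any $d>c^{-4}\gamma^{-2}$ gives divergence at discount $\gamma$. Slow mixing plays no role here. Both processes consist of $O(n)$ independent chains of bounded size, so for fixed $d$ they mix in $O(\log n)$ steps.

## 7 Solving for the fixed point

Divergence can be bypassed by solving the linear system

$$\hat V=\Pi(R+\gamma P\hat V)\tag{8}$$

directly [Koller and Parr, 2000]. We now show that its solution can be useless. We also allow the weights to be a mixture of $r$ fully factored distributions.

The idea is to arrange blocks in layers, each of which amplifies all but a few directions. A mixture averages derivatives taken at different points, so the amplification must survive averaging. An *$r$-point gradient* is an operator of the form
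$$(\bar\nabla g)_a=\sum_{z=1}^r\lambda_{za}\,\partial_ag(u^z),$$
where $u^1,\dots,u^r\in\mathbb R^m$ and $(\lambda_{za})_z$ is a probability vector for each $a$. Note that $|\bar\nabla g|\le\sqrt m\,\|g\|_*$.

**Lemma 7.1:** *For positive integers $r$ and $L$, let $m=100rL^2$, $\nu=70rL$, and $\sigma=1/(8m^6)$. There is a tame map $f$ on $\mathbb R^m$ such that, for every $r$-point gradient, the inequality $|\bar\nabla(v\cdot f)|\ge\sigma|v|$ holds on a subspace of $\mathbb R^m$ of codimension less than $\nu$.*

**Proof:** Let $A_1,\dots,A_m$ be independent $m\times4r$ standard Gaussian matrices. For unit vectors $y_a\in\mathbb R^{4r}$, let $Y$ be the matrix with columns $A_ay_a$. For fixed $y_a$, it is a standard Gaussian $m\times m$ matrix.

Suppose $Y$ has $\nu$ singular values at most $1/m$. Then $|Y^\top w|\le|w|/m$ on some $\nu$-dimensional subspace. Take a basis matrix for this subspace, and multiply it by the inverse of a $\nu\times\nu$ submatrix of largest absolute determinant, with row set $I$. The result is the identity on $I$, and by Cramer's rule its entries are at most 1 in absolute value. Hence each row of $Y$ indexed by $I$ is within $m^{-1/2}$ of the span of the rows outside $I$.

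For fixed $I$, condition on the rows outside $I$. The components of the rows in $I$ orthogonal to that span are $\nu^2$ independent standard normals. So the supposition has probability at most $2^mm^{-\nu^2/2}$.

Take an $m^{-4}$-net of each unit sphere. There are at most $(3m^4)^{4rm}\le m^{20rm}$ tuples of net points. Since $\nu^2=49rm$, the probability that any tuple satisfies the supposition is less than $\frac12$. Also $\mathbb E\sum_a\|A_a\|_F^2\le m^3$, so with probability at least $1-1/m$ every $\|A_a\|$ is at most $m^2$. Fix matrices for which no net tuple satisfies the supposition and these norm bounds hold. Rounding the $y_a$ to the net changes $Y$ by at most $m^{-3/2}\le1/(2m)$ in norm. Thus, for *all* unit vectors $y_a$, fewer than $\nu$ singular values of $Y$ are at most $1/(2m)$.

Now define
$$\psi(\xi)=\left(\frac{\sin j\xi}{j},-\frac{\cos j\xi}{j}\right)_{j=1}^{2r},\qquad f(u)=\frac1{2m^5}\sum_{a=1}^mA_a\psi(u_a).$$
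We have $|\psi|,|\psi'|,|\psi''|\le m^2$, and the Hessian of $v\cdot f$ is diagonal. It follows that $f$ is tame.

The $a$th entry of $\bar\nabla(v\cdot f)$ is $v\cdot A_aw_a/(2m^5)$, where $w_a=\sum_z\lambda_{za}\psi'(u_a^z)$. The Fejér kernel $F(\xi)=\sum_{|j|\le2r}\big(1-\frac{|j|}{2r+1}\big)e^{ij\xi}$ is nonnegative and has $F(0)=2r+1$. Therefore
$$1+2|w_a|^2\ge\sum_{z,z'}\lambda_{za}\lambda_{z'a}F(u_a^z-u_a^{z'})\ge(2r+1)\sum_z\lambda_{za}^2>2.$$
So $|w_a|\ge\frac12$. Apply the singular value bound with $y_a=w_a/|w_a|$. ∎

**Theorem 7.2:** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1)$, let $s,r,L$ be positive integers, and let $n\ge s\gamma^{-2}(2rL)^C$. There is a process on $n$ binary variables, with acyclic dependencies and CPT entries in $[\frac14,\frac34]$, such that the conclusion below holds whenever either*

*(a) $\rho$ is factored over a clustering $\mathcal Q$ of width at most $s$, and $\mathcal V=\mathcal V_1(\mathcal Q)$; or*

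*(b) $\rho$ is a mixture of $r$ fully factored weights, and $\mathcal V=\mathcal V_1$.*

*For some reward $x_i$, equation (8) has either no solution or a unique solution with*
$$\|\hat V-V^*\|_{\rho^*}\ \ge\ \frac{2^{L-1}}{\sqrt n}-\frac1{1-\gamma}.$$
*In case (a), a unique solution always exists.*

**Proof:** Take $m,\nu,\sigma,f$ from Lemma 7.1, and put $\tau=\sigma/(2\sqrt m)$ and $\eta=\sigma\tau/2$. Let $b\ge s$ be the least integer for which (3) gives $\gamma\omega\sigma\ge4$.

Use layers $0,\dots,L$, each with $m$ blocks of size $b$. Layer 0 consists of fresh fair coins. A variable in block $a$ of layer $\ell\ge1$ has next-step mean $f_a(u)$, with $u$ computed from layer $\ell-1$. This uses $(L+1)mb\le s\gamma^{-2}(2rL)^C$ variables, for a suitable $C$. Any remaining variables are fair coins.

In case (a), $M$ lowers the highest layer on which a function depends, and maps functions of the coins to constants. It is therefore nilpotent modulo constants, and $I-\gamma M$ is invertible. In case (b), if $I-\gamma M$ is singular, its range contains the constants and so omits some $x_i$. For that reward (8) has no solution. We may thus assume invertibility.

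*Projecting within one layer.* For each layer we define a linear map $\Pi^\circ$ on functions of that layer, and an $r$-point gradient, such that

$$\|\langle\Pi^\circ(g\circ u)\rangle-\omega\bar\nabla g\cdot p\|_*\le\omega\eta\|g\|_*.\tag{9}$$

In case (a), take $\Pi^\circ=\Pi$ and apply (6) to the marginal of $\rho$ on the layer.

In case (b), write $\rho=\sum_z\pi_z\rho^z$. For a function $\phi$ of the layer, let $c_{zi}$ be the coefficient of $x_i$ in its projection under $\rho^z$. Define
$$\kappa_{zi}=\frac{\pi_z\operatorname{Var}_zx_i}{\sum_{z'}\pi_{z'}\operatorname{Var}_{z'}x_i},\qquad\Pi^\circ\phi=\sum_i\sum_z\kappa_{zi}c_{zi}\,x_i.$$
Let $u^z=\mathbb E_zu$, and let $\lambda_{za}$ be the average of $\kappa_{zi}$ over $i\in B_a$. Applying (5) to each $\rho^z$ gives (9), since $\langle\Pi^\circ\phi\rangle$ is linear. By construction, $\sum_z\pi_z\operatorname{Cov}_z(\phi-\Pi^\circ\phi,x_i)=0$ for every $i$. By the law of total covariance, $\Pi\phi$ and $\Pi^\circ\phi$ differ by a constant provided that

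$$\mathbb E_z(\phi-\Pi^\circ\phi)\ \text{ does not depend on }z.\tag{10}$$

This amounts to $r-1$ homogeneous linear conditions on $\phi$.

*Choosing a reward.* Pick one variable $x_{i_a}$ from each block of layer $L$. For $v\in\mathbb R^m$, put $h_L=\sum_av_ax_{i_a}$ and $v^L=v$. For $\ell=L,\dots,1$, using the operators of layer $\ell-1$, define
$$g_{\ell-1}=\langle h_\ell\rangle\circ f,\qquad h_{\ell-1}=\Pi^\circ(g_{\ell-1}\circ u),\qquad v^{\ell-1}=\omega\bar\nabla g_{\ell-1}.$$
All of these are linear in $v$, and $Ph_\ell=g_{\ell-1}\circ u$.

For each $\ell\ge1$, require $v^\ell$ to lie in the subspace that Lemma 7.1 gives for layer $\ell-1$. In case (b), also require (10) for $\phi=Ph_\ell$. There are at most $L(\nu+r)\le71rL^2<m$ homogeneous conditions, so some unit vector $v$ satisfies them all. For this $v$, modulo constants, $Mh_\ell=h_{\ell-1}$ and $Mh_0=0$. The solution of (8) for the reward $h_L$ is therefore
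$$\hat V_v=\sum_{\ell=0}^L\gamma^{L-\ell}h_\ell+\text{const}.$$

*Amplification.* We prove by downward induction that
$$\|\langle h_\ell\rangle-v^\ell\cdot p\|_*\le\tau|v^\ell|.$$
The left side vanishes for $\ell=L$. Given the bound at $\ell$, (4) yields $g_{\ell-1}=v^\ell\cdot f+e$ with $\|e\|_*\le\tau|v^\ell|$. Consequently $\|g_{\ell-1}\|_*\le|v^\ell|$, and
$$|v^{\ell-1}|\ge\omega(\sigma-\sqrt m\,\tau)|v^\ell|=\frac{\omega\sigma}{2}|v^\ell|\ge\frac2\gamma|v^\ell|.$$
By (9), the error at layer $\ell-1$ is at most $\omega\eta|v^\ell|\le(2\eta/\sigma)|v^{\ell-1}|=\tau|v^{\ell-1}|$. This completes the induction. In particular,
$$|\nabla\langle h_0\rangle(0)|\ge\tfrac12|v^0|\ge\tfrac12(2/\gamma)^L.$$

Under $\rho^*$, layer 0 is uniform and independent of the other layers. Its normalized block sums $S_a/\sqrt b$ are orthonormal, and $\mathbb E_{\rho^*}[\hat V_vS_a]=\gamma^L\partial_a\langle h_0\rangle(0)$. Bessel's inequality gives $\|\hat V_v\|_{\rho^*}\ge2^{L-1}/\sqrt b$. Since $\sum_a|v_a|\le\sqrt m$, one of the rewards $x_{i_a}$ has a solution of norm at least $2^{L-1}/\sqrt{mb}\ge2^{L-1}/\sqrt n$. Its true value function is bounded by $1/(1-\gamma)$. ∎

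For fixed $\gamma,\delta\in(0,1)$ and large $n$, take $s=\lfloor n^{1-\delta}\rfloor$ and $r=L=\lfloor n^{\delta/(3C)}\rfloor$. The error is then $\exp(n^{\Omega(\delta)})$, while the zero function has error at most $1/(1-\gamma)$. In case (a) the undamped iteration converges, so convergence alone says little about accuracy.

A polynomial number of mixture components is the right scale. On $\mathcal V_1$, the operator $M$ is determined by the expectations of $\phi\phi'$ and $\phi P\phi'$ for $\phi,\phi'\in\{1,x_1,\dots,x_n\}$. By Carathéodory's theorem, some distribution on $O(n^2)$ states gives the same expectations as $\rho^*$. Point masses are limits of fully factored weights. Hence mixtures with $O(n^2)$ components can reproduce the stationary-weighted solution, for additive rewards, to any accuracy.

## 8 Discussion and conclusions

We have shown that the closeness assumption of KP cannot be removed by choosing factored weights more carefully. For value functions additive over the clusters, a fixed point of the BK map already achieves the best worst-case range of discounts, up to a constant factor.

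The closest earlier results concern off-policy evaluation. Tsitsiklis and Van Roy [1997] construct a divergent process after the weights are given. Kolter [2011] shows that particular weights can make the fixed point arbitrarily inaccurate, and Amortila *et al.* [2023] determine optimal approximation factors in terms of a given data distribution. Our lower bounds reverse the order of choice: one process defeats an entire family of weights. Kolter also identifies a convex set of weights that make the projected Bellman operator a contraction. Theorem 5.2 shows that this set can contain no product distribution over small clusters.

Several of our tools are standard. Theorem 3.1(b) is the usual Fourier estimate for low-degree coefficients [O'Donnell, 2014]. Lemma 7.1 combines a weak form of the singular value estimates of Szarek [1991] with the Fejér kernel argument for power sums [Montgomery, 1994]. Its matrices play a role similar to that of subspace designs [Guruswami and Xing, 2013].

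Our results concern least-squares projected Bellman equations, and they are not hardness results for policy evaluation. They do not apply to Bellman residual minimization, to the max-norm methods of Guestrin *et al.* [2003], or to the normalized projection of Szita and Lőrincz [2008]. Nor do they exclude weights tuned to one particular reward. Two questions remain open. One is whether Theorem 6.2(b) holds with binary variables. The other is whether weights over overlapping clusters of bounded treewidth can always ensure convergence.
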